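\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\id}{id}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\title{\LARGE \bf Bearing-only formation control on directed graphs:\\ exact excitation conditions and global convergence at any rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the tracking of a time-varying formation in $\mathbb R^d$, $d\ge2$, by single integrators that measure bearings along an arbitrary fixed directed graph. The agents share a clock and an orientation, but do not communicate. The desired trajectory is known in advance, has bounded velocities, and has edge lengths bounded above and away from zero. We show that bounded gains can make it uniformly locally exponentially stable, up to a translation, if and only if every group of agents that senses nobody outside itself is bearing persistently exciting. Under this condition, a memoryless law with bounded gains, scheduled offline, makes every solution converge at any prescribed exponential rate, and its sign version converges in finite time. Convergence holds through collisions, and for $d\ge3$ the first law avoids them from almost every initial configuration. For gains that may grow with time, we find the exact, weaker, condition for global asymptotic stabilization.
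\end{abstract}

\section{INTRODUCTION}
Bearing-only formation control asks a group of agents to reach a geometric pattern by measuring only the directions to their neighbors. Constant bearings can fix a formation at best up to translation and scale \cite{zhao2016}. Tang, Cunha, Hamel and Silvestre showed that time-varying bearings can also fix the scale. By \cite[Theorem 2]{tang2020}, a desired formation that is bearing persistently exciting (BPE) can be exponentially stabilized up to a translation, provided that the graph is undirected and that neighbors stay apart along the solution. The guaranteed rate depends on the excitation level and on the initial error. Double integrators were treated in \cite{tang2022}, and acyclic leader-follower graphs in \cite{tang2021}. Recently, Bouazza, Tang, Berkane and Hamel \cite{bouazza2026} obtained prescribed rates with Riccati matrix gains, again for acyclic graphs and assuming that no collision occurs.

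Directed cycles remove both the symmetry used in \cite{tang2020} and the cascade structure used in \cite{tang2021,bouazza2026}. Even for static formations, the usual laws may then have spurious equilibria or be unstable \cite{zhao2015,sun2023}, and control over general directed graphs is singled out in \cite{sun2023} as a basic unsolved problem. Known designs cover special structures, such as leader-first follower graphs and their extensions \cite{trinh2019,shi2025} or, for finite-time convergence, acyclic graphs \cite{trinh2021}.

This paper solves the tracking problem of \cite{tang2020} for every fixed directed graph. We consider desired trajectories that are known in advance, with bounded velocities and with edge lengths bounded above and away from zero. We call the desired formation \emph{hereditarily BPE} if every group of agents that senses nobody outside itself is BPE. On connected undirected graphs and on leader-follower graphs, this is the excitation hypothesis of \cite{tang2020} and of \cite{bouazza2026}, respectively. We show that: 1) the condition is necessary for uniform local exponential stabilization with bounded gains, even by dynamic controllers; 2) it is sufficient for a memoryless law with bounded gains to make \emph{every} solution converge at any prescribed rate, or in finite time if a sign function is used, with no assumption on collisions; 3) if the gains may grow with time, a weaker condition, with no uniform excitation level or window, is necessary and sufficient for global asymptotic stabilization. Global convergence at a prescribed rate extends to double integrators that measure their own velocity. The price is that the gains are computed offline from the whole desired trajectory, need a common clock, and may be large. Unlike the law of \cite{tang2020}, ours need not preserve the centroid of the error.

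The idea that time-varying gains let decentralized controllers signal through the plant is classical for linear systems, see Anderson and Moore \cite{anderson1981}. We also borrow successive projections from Kaczmarz \cite{kaczmarz}, and the device of merging states one pair at a time from synchronizing automata \cite{cerny}. Our contribution is a uniformly bounded sequence of projections that cancels every error, and a way to execute it globally with bounded gains and unknown distances.

Section II fixes the setting. Section III introduces the excitation conditions and builds the projections. Section IV contains the control law and the main theorems. Section V gives two examples, and Section VI concludes.

\section{Preliminaries on directed graphs and formation control}
\subsection{Notation}
The Euclidean norm is $\|\cdot\|$, and $\pi_y:=I_d-yy^\top$ for a unit vector $y\in\mathbb R^d$, $d\ge2$. For $x\in\mathbb R^{dn}$ with blocks $x_1,\dots,x_n\in\mathbb R^d$, write $x_{ij}:=x_j-x_i$. The subspace of translations is $\mathcal T:=\{x:x_1=\dots=x_n\}$. For a nonempty set $S$ of indices, define the seminorm
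\[
|x|_S:=\min_{z\in\mathbb R^d}\Big(\sum_{i\in S}\|x_i-z\|^2\Big)^{1/2}.
\]
The subscript is dropped when $S=\{1,\dots,n\}$, so $|x|$ is the distance from $x$ to $\mathcal T$. One has $|x|_S\le|x|\le\|x\|$, and $\|x_{ij}\|\le\sqrt2|x|_S$ for $i,j\in S$.

\subsection{Graph theory}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a loopless directed graph with $\mathcal V=\{1,\dots,n\}$, $n\ge2$, and $m$ edges. The edge $(i,j)$ means that $i$ senses $j$, and $\mathcal N_i:=\{j:(i,j)\in\mathcal E\}$. A nonempty set $S\subseteq\mathcal V$ is \emph{closed} if $\mathcal N_i\subseteq S$ for all $i\in S$. The strongly connected components can be ordered as $\mathcal C_1,\mathcal C_2,\dots$ so that each $S_k:=\mathcal C_1\cup\dots\cup\mathcal C_k$ is closed. We put $S_0:=\emptyset$. An undirected edge is regarded as two opposite edges.

\subsection{Formation control}
Let $p,p^*\in\mathbb R^{dn}$ be the actual and desired configurations, $x:=p-p^*$ the error, and $v^*:=\dot p^*$. The bearings are $g_{ij}:=p_{ij}/\|p_{ij}\|$ and $g^*_{ij}:=p^*_{ij}/\|p^*_{ij}\|$. When $p_{ij}=0$, the measurement $g_{ij}$ may be any vector of norm at most one. Throughout the paper, $p^*$ is Lipschitz on $[0,\infty)$ and
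\begin{equation}\label{eq:bounds}
0<r_-\le\|p^*_{ij}(t)\|\le r_+,\qquad (i,j)\in\mathcal E,\ t\ge0.
\end{equation}
Such bounds are also used in the proof of \cite[Theorem 2]{tang2020}. They give an $\omega>0$ such that each $g^*_{ij}$ is $\omega$-Lipschitz and each $\pi^*_{ij}:=\pi_{g^*_{ij}}$ is $2\omega$-Lipschitz.

We will use three elementary relations:
\begin{align}
\|p_{ij}\|\,\pi^*_{ij}g_{ij}&=\pi^*_{ij}x_{ij},\label{eq:id}\\
\|g_{ij}-g^*_{ij}\|&\le2\|x_{ij}\|/r_-,\label{eq:lip}\\
\|g_{ij}-g^*_{ij}\|&\le3\|\pi^*_{ij}x_{ij}\|/r_-\quad\text{if }\|x_{ij}\|\le\tfrac{r_-}2.\label{eq:near}
\end{align}
The first holds because $\pi^*_{ij}p^*_{ij}=0$. The second follows from $\|p^*_{ij}\|(g_{ij}-g^*_{ij})=x_{ij}+(\|p^*_{ij}\|-\|p_{ij}\|)g_{ij}$. In the third, the bearings form an acute angle, so $\|g_{ij}-g^*_{ij}\|\le\sqrt2\|\pi^*_{ij}g_{ij}\|$, and \eqref{eq:id} applies with $\|p_{ij}\|\ge r_-/2$.

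\section{Bearing excitation on directed graphs}
This section defines the excitation conditions and shows that they allow every error to be cancelled by finitely many projections, each made by a single agent.

\subsection{Hereditarily exciting formations}
For a closed set $S$ and a constant vector $x$, let
\[
q_S(t,x):=\sum_{i\in S}\sum_{j\in\mathcal N_i}\|\pi^*_{ij}(t)x_{ij}\|^2 .
\]

\begin{definition}
The desired formation is \emph{hereditarily BPE} (HBPE) if there are $T,\mu>0$ such that
\begin{equation}\label{eq:hbpe}
\int_t^{t+T}q_S(\tau,x)\,d\tau\ge\mu|x|_S^2
\end{equation}
for all closed $S$, all $t\ge0$ and all $x$. It is \emph{hereditarily bearing exciting} (HBE) if, for all closed $S$ and all $t_0\ge0$, the identity $q_S(\cdot,x)\equiv0$ on $[t_0,\infty)$ implies $|x|_S=0$.
\end{definition}

\begin{remark}
If $\mathcal G$ is strongly connected, its only closed set is $\mathcal V$. Then HBPE is the BPE condition of \cite{tang2020} for the underlying undirected graph, because the Laplacian quadratic form is equivalent to $|x|^2$.

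If $\mathcal G$ is acyclic with a single leader, agent 1, then HBPE says that $\sum_{j\in\mathcal N_i}\pi^*_{ij}$ is persistently exciting for each follower $i$, as assumed in \cite{bouazza2026}. For one implication, take for $S$ the set reachable from $i$, and take $x$ supported at $i$. For the other, bound $\|x_{1i}\|^2$ by a multiple of $\int_t^{t+T}q_S+\sum_{j\in\mathcal N_i}\|x_{1j}\|^2$ and use induction.
\end{remark}

For each edge and each time $t$, fix an orthonormal basis $\mathcal B_{ij}(t)$ of the hyperplane orthogonal to $g^*_{ij}(t)$.

\begin{definition}
Let $\beta>0$. A \emph{$\beta$-round} is a finite increasing list of \emph{test instants} followed by $n$ \emph{relay instants}, with the following property. Whenever $S$ is closed and $|x|_S>0$, there are a test instant $\tau$, an edge $(i,j)$ with $i\in S$, and $\nu\in\mathcal B_{ij}(\tau)$ such that
\begin{equation}\label{eq:test}
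|\nu^\top x_{ij}|\ge\beta|x|_S .
\end{equation}
\end{definition}

\begin{lem}\label{lem:round}
If the desired formation is HBPE, there are $\beta,h>0$, with $T/h$ an integer, such that $t+h,t+2h,\dots,t+2T$ is a $\beta$-round for every $t\ge0$. If it is HBE, every half-line $(t,\infty)$ contains a $\beta$-round for some $\beta>0$.
\end{lem}
\begin{proof}
Let $\mu':=\sqrt{\mu/(mT)}$, and choose $h$ such that $T/h\ge n$ is an integer and $2\sqrt2\,\omega h\le\mu'/2$. By \eqref{eq:hbpe}, $\|\pi^*_{ij}(\tau)x_{ij}\|\ge\mu'|x|_S$ for some edge with $i\in S$ and some $\tau\in[t,t+T]$. Moving $\tau$ to the nearest of $t+h,\dots,t+T$ costs at most $\mu'|x|_S/2$. This gives \eqref{eq:test} with $\beta=\mu'/(2\sqrt d)$.

In the HBE case, the kernels of the forms $q_S(\tau,\cdot)$, $\tau>t$, intersect in the kernel of $|\cdot|_S$. By finite dimension, finitely many instants give the same intersections for all closed $S$. Seminorms with the same kernel are equivalent, which yields \eqref{eq:test}. Any $n$ later instants serve as relay instants.
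\end{proof}

\subsection{Cancelling the error by projections}
\begin{definition}
A \emph{move at time $\tau$} is a tuple $(i,j,\nu,b)$ with $(i,j)\in\mathcal E$, $\nu\in\mathcal B_{ij}(\tau)$, $b\in\mathbb R^d$ and $\nu^\top b=1$. It acts on $\mathbb R^{dn}$ by the linear map $P$ that replaces $x_i$ with
\[
x_i+b\,\nu^\top x_{ij}
\]
and keeps the other blocks. A \emph{reset} is a finite sequence of moves, at increasing times, whose composition maps $\mathbb R^{dn}$ into $\mathcal T$.
\end{definition}

In a move, agent $i$ slides along $b$ until $\nu^\top x_{ij}=0$. By \eqref{eq:id}, it can recognize that point without knowing any distance. Every move fixes $\mathcal T$ pointwise.

\begin{lem}\label{lem:reset}
Consider $2dn^2$ successive $\beta$-rounds, with $N$ instants in total. There is a reset that uses only these instants and satisfies $\|b\|\le\bar b$ in every move, where $\bar b\ge1$ depends only on $\beta,N,n,d$.
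\end{lem}
\begin{proof}
Any two closed sets intersect. Otherwise, a vector equal to two different constants on them would violate \eqref{eq:test} for their union. Fix $o\in\mathcal C_1$. The set reachable from any vertex is closed and so meets $\mathcal C_1$. Hence every vertex has a directed path to $o$.

The bases at the $N$ instants contain at most $dn^2N$ vectors. The measure of the spherical band $\{u:\|u\|=1,\ |\nu^\top u|<\alpha\}$ tends to zero with $\alpha$. So there are $\alpha\in(0,1]$, depending only on $N,n,d$, and a unit vector $u$ with $|\nu^\top u|\ge\alpha$ for all these basis vectors. A \emph{$u$-move} is a move with $b=u/(\nu^\top u)$. It satisfies $\|b\|\le1/\alpha$.

We first show that any \emph{one} vector $x$ can be mapped into $\mathcal T$ within $2n$ rounds. Agent $o$ will make only $u$-moves, so the line $\Lambda:=x_o+\mathbb Ru$ never changes. Suppose that $x_i=x_o$ for all $i\in S_{k-1}$. Steps 1 and 2 obtain the same on $S_k$, moving only agents of $\mathcal C_k$.

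\emph{Step 1: bringing $\mathcal C_k$ onto $\Lambda$.} We devote one round to each $a\in\mathcal C_k\setminus\{o\}$. Let $\delta:=|x|_{S_k}$ and $e:=x_o-x_a$ at the start of the round. If $\delta=0$, nothing is needed. Otherwise \eqref{eq:test} gives a test instant, an edge $(i_0,i_{-1})$ and a basis vector $\nu_0$ with $|\nu_0^\top x_{i_0i_{-1}}|\ge\beta\delta$. No edge leaves $S_{k-1}$ and $x$ is constant there, so $i_0\in\mathcal C_k$. Choose a simple directed path
\[
a=i_L\to i_{L-1}\to\dots\to i_0,\qquad0\le L<n,
\]
in $\mathcal C_k$. Stage $0$ takes place at the test instant. For $1\le l\le L$, stage $l$ takes place at the $l$th relay instant, and $\nu_l$ is any basis vector of the edge $(i_l,i_{l-1})$ at that instant. Let $y_l$ be the value of $\nu_l^\top x_{i_li_{l-1}}$ just before stage $l$.

At a stage $l<L$, agent $i_l$ either rests or makes the $u$-move given by this edge and $\nu_l$. The two resulting values of $y_{l+1}$ differ by
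\[
|y_l|\,\frac{|\nu_{l+1}^\top u|}{|\nu_l^\top u|}\ge\alpha|y_l| .
\]
Choose an option with $|y_{l+1}|\ge\alpha|y_l|/2$. Then $|y_L|\ge(\alpha/2)^n\beta\delta$. At stage $L$, agent $a$, which has not yet moved in this round, makes the move with
\[
b=\frac e{y_L}+\Big(1-\frac{\nu_L^\top e}{y_L}\Big)\frac u{\nu_L^\top u}.
\]
Here $\nu_L^\top b=1$, and $x_a+y_Lb\in\Lambda$. Since $\|e\|/|y_L|\le\sqrt2(2/\alpha)^n/\beta$, the vector $b$ is bounded as claimed. All other agents moved parallel to $u$, so those already on $\Lambda$ stay on it.

\emph{Step 2: collapsing along $\Lambda$.} Now $x_i\in\Lambda$ for all $i\in S_k$, so a $u$-move on an edge $(i,j)$ with $i\in S_k$ replaces $x_i$ with $x_j$. In one more round, take the agents of $\mathcal C_k\setminus\{o\}$ in order of increasing graph distance to $o$. Each makes a $u$-move on the first edge of a shortest path to $o$. Afterwards $x_i=x_o$ on $S_k$. Summing over $k$, at most $2n$ rounds are used.

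\emph{Step 3: from one vector to all.} Let $\mathcal W\supseteq\mathcal T$ be the range of the composition of the moves chosen so far. Initially $\mathcal W=\mathbb R^{dn}$. If $\mathcal W\ne\mathcal T$, pick $x\in\mathcal W\setminus\mathcal T$, and use the next $2n$ rounds to build a composition $\Phi$ with $\Phi x\in\mathcal T$. Then $x-\Phi x$ is a nonzero vector of $\mathcal W\cap\ker\Phi$, so $\dim\Phi\mathcal W<\dim\mathcal W$. After fewer than $dn$ repetitions, the range is $\mathcal T$.
\end{proof}

The vectors $x$ in this proof serve only for the design. The reset does not depend on the actual error.

\section{Bearing-only formation control}
The agents are single integrators, $\dot p_i=v_i$, and we make the following assumptions.

\begin{assumption}\label{ass:sensing}
The sensing graph $\mathcal G$ is a fixed directed graph. Agent $i$ measures $g_{ij}$, $j\in\mathcal N_i$. The agents share an orientation and a clock.
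\end{assumption}
\begin{assumption}\label{ass:desired}
The desired trajectory $p^*$ is known in advance, is Lipschitz, and satisfies \eqref{eq:bounds}.
\end{assumption}
\begin{problem}
Determine when bearing feedback can stabilize the desired formation up to a translation. When it can, design a law that converges from every initial configuration.
\end{problem}

The necessary conditions will hold for a broad class of controllers. Each agent may have a locally absolutely continuous internal state $\xi_i$, equal to zero at the initial time. A controller is \emph{admissible} if closed-loop solutions exist for all future times and satisfy, almost everywhere,
\begin{multline}\label{eq:adm}
\|v_i-v_i^*\|+\|\dot\xi_i\|\\
\le\gamma(t)\Big(\|\xi_i\|+\sum_{j\in\mathcal N_i}\big(\|\xi_j\|+\|g_{ij}-g^*_{ij}\|\big)\Big)
\end{multline}
for one locally bounded function $\gamma$. It has \emph{bounded gains} if $\gamma$ can be taken constant. Thus memory, and even messages from sensed agents, are allowed. The law of \cite{tang2020} satisfies \eqref{eq:adm} with constant $\gamma$.

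\subsection{A scheduled control law}
A \emph{schedule} assigns to each time a move $(i,j,\nu,b)$ and a number $\kappa\ge0$. Both are piecewise constant, with finitely many switches in bounded intervals. The control law is
\begin{equation}\label{eq:law}
v_i=v_i^*+\kappa\,b\,\sigma\big(\nu^\top\pi^*_{ij}(t)g_{ij}\big),\qquad v_l=v_l^*\ \ (l\ne i),
\end{equation}
where $\sigma=\id$, or $\sigma=\sgn$ with $\sgn(0)$ any value in $[-1,1]$. The sign law is discontinuous and lies outside the class \eqref{eq:adm}. For $\sigma=\id$, the law is admissible and reads
\[
v_i=v_i^*+\sum_{j\in\mathcal N_i}K_{ij}(t)(g_{ij}-g^*_{ij}),
\]
with $K_{ij}=\kappa b\nu^\top\pi^*_{ij}$ on the scheduled edge and $K_{ij}=0$ elsewhere. This is the bearing error used in \cite{zhao2019}, with matrix gains.

In both cases $\|\dot x\|\le\kappa\|b\|$. With our conventions at collisions and at $\sgn(0)$, the closed loop is a differential inclusion with compact convex values, upper semicontinuous between switches. Solutions therefore exist for all future times \cite[\S7]{filippov}. The results below hold for \emph{every} solution.

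We say that a move is \emph{executed with tolerance $\eta$} on an interval if, whenever $\kappa>0$ there, \eqref{eq:law} uses that move and $|\nu^\top g^*_{ij}(t)|\le\eta$. The \emph{area} of the execution is $\int\kappa\,dt$.

\begin{lem}\label{lem:exec}
Given $N,\bar b\ge1$, there is $C\ge\max\{3,2\bar b\}$, depending only on $N,\bar b,r_+$, with the following property for $0<\eta\le1/C$ and $\rho>0$. Let $[s,s']$ be divided into at most $N$ intervals, on each of which one move with $\|b\|\le\bar b$ is executed with tolerance $\eta$. Allow an additional term $w$ in $\dot x$, with $\|\int_Jw\,dt\|\le\eta\rho$ for every subinterval $J$. If $|x(s)|\le\rho$, then
\begin{enumerate}
\item $|x(t)|\le C\rho$ on $[s,s']$;
\item $|x(s')|\le C\eta\rho$, provided that the moves form a reset and each has area at least $(1+\rho)/\eta$.
\end{enumerate}
\end{lem}
\begin{proof}
Consider first a single move, with map $P$. Put $B:=2+4\bar b$ and assume $4B\eta\le1$. Define
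\[
z(t):=\nu^\top x_{ij}(s)-\int_s^t\kappa\,\sigma(\nu^\top\pi^*_{ij}g_{ij})\,d\tau
\]
and $W(t):=\int_s^tw\,d\tau$. Let $\hat b\in\mathbb R^{dn}$ have $i$th block $b$ and all other blocks zero. Then
\begin{equation}\label{eq:decomp}
x(t)=Px(s)-z(t)\hat b+W(t),
\end{equation}
and \eqref{eq:id} gives $\|p_{ij}\|\,\nu^\top\pi^*_{ij}g_{ij}=z+\theta$, where
\[
\theta:=\nu^\top W_{ij}-(\nu^\top g^*_{ij})(g_{ij}^{*\top}x_{ij}).
\]
We have $|z(s)|\le\sqrt2\rho$, and $P$ multiplies $|\cdot|$ by at most $1+\sqrt2\,\bar b$. As long as $|z|\le2\rho$, \eqref{eq:decomp} gives $|x|\le B\rho$ and $\|p_{ij}\|\le r_++2B\rho$. Wherever $\kappa>0$, it also gives $|\theta|\le\sqrt2(1+B)\eta\rho\le2B\eta\rho$. If moreover $|z|>4B\eta\rho$, then $p_{ij}\ne0$, and the argument of $\sigma$ has the sign of $z$ and modulus between $|z|/(2\|p_{ij}\|)$ and $1$. For both choices of $\sigma$, therefore,
\[
\frac d{dt}|z|\le-\frac{\kappa|z|}{2(r_++2B\rho)}\quad\text{when }|z|>4B\eta\rho .
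\]
It follows that
\[
|z(t)|\le\rho\max\Big\{4B\eta,\ \sqrt2\exp\Big(\frac{-\int_s^t\kappa\,d\tau}{2(r_++2B\rho)}\Big)\Big\}.
\]
So $|z|$ never reaches $2\rho$, and $|x|\le B\rho$ throughout. If the area is at least $(1+\rho)/\eta$, the inequality $e^{-y}\le1/y$ gives $|z(s')|\le3(r_++2B)\eta\rho$. By \eqref{eq:decomp},
\[
|x(s')-Px(s)|\le B'\eta\rho,\qquad B':=1+3\bar b(r_++2B).
\]

For several moves, apply this to the $l$th one with $(B^{l-1}\rho,B^{l-1}\eta)$ in place of $(\rho,\eta)$. The hypotheses persist if $4B^N\eta\le1$. Thus $|x|\le B^N\rho$ on $[s,s']$. Under the area condition, the $l$th move has error at most $B'B^{2(l-1)}\eta\rho$, and each later map multiplies it by at most $B$. Since the exact composition maps into $\mathcal T$, both claims hold with $C:=NB'B^{2N}$.
\end{proof}

Item 1 does not depend on the areas, which may be zero or arbitrarily large. This will let us combine corrections designed for very different error sizes.

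\begin{lem}\label{lem:nec}
Consider a solution under an admissible controller, starting at $t_0$, and a closed set $S$. Let
\[
\zeta(t):=\sum_{i\in S}\big(\|x_i(t)-x_i(t_0)\|+\|\xi_i(t)\|\big).
\]
Then $|x(t)-x(t_0)|_S\le\zeta(t)$. There is $c_0$, depending only on $n$ and $r_-$, such that for almost all $t$ with $|x(t)|_S\le r_-/3$,
\[
\dot\zeta\le c_0\gamma(t)\Big(\zeta+\sqrt{q_S(t,x(t_0))}\Big).
\]
\end{lem}
\begin{proof}
The first claim is immediate. For the second, sum \eqref{eq:adm} over $i\in S$. All neighbors involved lie in $S$, so $\|x_{ij}\|\le r_-/2$ and \eqref{eq:near} applies. Finally, $\|\pi^*_{ij}(t)x_{ij}(t)\|\le\zeta(t)+\sqrt{q_S(t,x(t_0))}$.
\end{proof}

\subsection{Exponential and finite-time stabilization}
\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:sensing}--\ref{ass:desired} hold, and let the desired formation be HBPE with window $T$. For all $\lambda,R>0$, there are a schedule with bounded $\kappa\|b\|$ and constants $M,c$ such that every solution under \eqref{eq:law}, from any $t_0\ge0$ and with either $\sigma$, has the following properties.
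\begin{enumerate}
\item If $|x(t_0)|\le R$, then
\begin{equation}\label{eq:ues}
|x(t)|\le Me^{-\lambda(t-t_0)}|x(t_0)|,\qquad t\ge t_0 .
\end{equation}
\item Whatever $x(t_0)$ is, $|x(t_1)|\le R$ at some time $t_1$ with $t_0\le t_1\le c(1+t_0+|x(t_0)|)$. Moreover, $x(t)$ converges to a point of $\mathcal T$ at exponential rate $\lambda$.
\item If $\sigma=\sgn$ and $|x(t_1)|\le R$, then $x(t)$ is a constant element of $\mathcal T$ for $t\ge t_1+12dn^2T$.
\end{enumerate}
Conversely, under Assumptions \ref{ass:sensing}--\ref{ass:desired}, if an admissible controller with bounded gains satisfies item 1 for some $\lambda,R,M>0$ and all $t_0\ge0$, then the desired formation is HBPE.
\end{thm}
\begin{proof}
Half of the time is given to quick resets, which provide the rate. The other half is given to resets spread over long intervals, which capture distant states.

\emph{Step 1: frames and types.} Divide $(0,\infty)$ into \emph{frames} $(k\Theta,(k+1)\Theta]$, where $\Theta:=4dn^2T$. By Lemmas \ref{lem:round} and \ref{lem:reset}, each frame has its own reset, with at most $N:=\Theta/h$ moves at multiples of $h$, and with a bound $\bar b$ common to all frames. Take $C$ from Lemma \ref{lem:exec} and put
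\[
\eta:=\frac{e^{-2\lambda\Theta}}{2C^2},\qquad\ell:=\min\Big\{h,\frac\eta{2\omega}\Big\}.
\]
The \emph{slot} of a move at time $\tau$ is $(\tau-\ell,\tau]$. Slots are disjoint, lie in their frames, and satisfy $|\nu^\top g^*_{ij}(t)|\le\eta/2$. A \emph{pulse of area $A$} sets $\kappa=A/\ell$ on a slot. Outside pulses, $\kappa=0$.

Partition the unit sphere into finitely many cells of diameter at most $\eta/2$. The \emph{type} of a frame is the list of the edges in its reset, together with the cells of their vectors $\nu$. The number $Q$ of types is finite. If two frames have the same type, the $l$th move of one can be executed in the $l$th slot of the other with tolerance $\eta$.

\emph{Step 2: the schedule.} Define
\[
A_1:=\frac{1+C^2R}\eta,\quad\bar\rho:=\frac{2QN^2\bar bA_1}\eta,\quad A_2:=\frac{2\bar\rho}\eta,
\]
and $V:=\bar bA_2/\ell$. Note that $A_2>\bar\rho>A_1>1+R$. Group the frames into consecutive pairs, called \emph{cycles}.

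A \emph{block of order $k\ge1$} consists of $2^kQN$ cycles. The first frame of each cycle executes its own reset, with pulses of area $A_1$. Among the second frames, select $2^kN$ of the same type, and take the reset of one of them. Execute its first move in the first slot of each of the first $2^k$ selected frames, its second move in the second slot of each of the next $2^k$, and so on. These pulses have area $A_2$. The other second frames are idle.

A \emph{closing stage} consists of $\lceil\log_2(\bar\rho/R)\rceil$ cycles. Each first frame executes its own reset with pulses of area $A_2$, and each second frame is idle.

A \emph{sweep of order $k$} consists of blocks of orders $k,k-1,\dots,1$, followed by a closing stage. The schedule is a succession of sweeps from time $0$. The sweep starting at time $s$ has the least order $k\ge1$ with
\begin{equation}\label{eq:order}
2^k\bar\rho\ge(V+1)s .
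\end{equation}
Its duration is at most a constant times $2^k$, so it ends by time $c_1(1+s)$ for a constant $c_1$. At all times $\kappa\|b\|\le V$.

\emph{Step 3: item 1.} Let $|x(t_0)|\le\rho\le R$ with $\rho>0$. By Lemma \ref{lem:exec}, $|x|$ grows by a factor at most $C$ over any part of a frame. Hence $|x|\le C^2\rho$ until the next cycle starts. Every first frame executes a reset with areas at least $A_1$. So a cycle that starts with $|x|\le C^2R$ multiplies $|x|$ by at most
\[
C\eta\cdot C=\tfrac12e^{-2\lambda\Theta}.
\]
Induction over the cycles gives \eqref{eq:ues} with $M:=C^4e^{4\lambda\Theta}$.

\emph{Step 4: item 2.} Suppose that a block of order $k$ starts with $|x|\le\rho:=2^k\bar\rho$. Apply Lemma \ref{lem:exec} on the whole block to the reset spread over the second frames, and regard the corrections in the first frames as the term $w$. Then
\begin{equation}\label{eq:slack}
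\int\|w\|\,dt\le2^kQN\cdot N\bar bA_1=\eta\rho/2,
\end{equation}
and each move has area $2^kA_2=2\rho/\eta\ge(1+\rho)/\eta$. The block therefore ends with $|x|\le C\eta\rho\le\rho/2$. Likewise, since $A_2\ge(1+\bar\rho)/\eta$, the lemma applies to the successive cycles of a closing stage with $\rho=\bar\rho,\bar\rho/2,\dots$, all of which exceed $R$. Hence a sweep of order $k$ that starts with $|x|\le2^k\bar\rho$ ends with $|x|\le R$.

Let $s$ be the first starting time of a sweep with $s\ge t_0+|x(t_0)|$. Then $s\le c_1(1+t_0+|x(t_0)|)$ and
\[
|x(s)|\le|x(t_0)|+Vs\le(V+1)s .
\]
By \eqref{eq:order}, we can take for $t_1$ the end of this sweep. Item 1 applies from $t_1$ on. For $\sigma=\id$, \eqref{eq:lip} gives $\|\dot x\|\le c_2|x|$ with $c_2:=3V/r_-$, so $x$ converges to a point of $\mathcal T$ at rate $\lambda$. For $\sigma=\sgn$, this follows from item 3.

\emph{Step 5: item 3.} Some cycle starts in $[t_1,t_1+2\Theta)$, and $|x|\le C^3R$ during its first frame. Consider a pulse in that frame, on $(\tau-\ell,\tau]$. Its area is at least $A_1\ge2C^4R\ge6C^3R$. Put $y:=\nu^\top\pi^*_{ij}x_{ij}$, so that $|y|\le\sqrt2C^3R$. When $y\ne0$, the sign in \eqref{eq:law} is that of $y$, by \eqref{eq:id}. Also $\nu^\top\pi^*_{ij}b\ge1-\eta\bar b\ge1/2$ and $\|\dot\pi^*_{ij}\|\le2\omega\le1/\ell$. Therefore
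\[
\frac d{dt}|y|\le-(3-\sqrt2)\,\frac{C^3R}\ell\quad\text{when }y\ne0 .
\]
Since $3-\sqrt2>\sqrt2$, we get $y(\tau)=0$, that is, $\nu^\top x_{ij}(\tau)=0$. Only $x_i$ has changed, and only along $b$, so $x(\tau)=Px(\tau-\ell)$ exactly. The frame thus ends, before $t_1+3\Theta$, with $x\in\mathcal T$. By item 1, $x$ stays in $\mathcal T$. At most one block of $\dot x$ is nonzero at any time, so $x$ is then constant.

\emph{Step 6: the converse.} Put $\rho:=\min\{R,r_-/(3M)\}$, and choose $T>0$ with $Me^{-\lambda T}\le1/2$. Let $S$ be closed and $|x^0|_S=\rho$. Replace the blocks of $x^0$ outside $S$ with the mean of those in $S$. This leaves $q_S(\cdot,x^0)$ unchanged and makes $|x^0|=\rho$. A solution with $x(t_0)=x^0$ satisfies $|x(t)|_S\le r_-/3$ for all $t\ge t_0$, and $|x(t_0+T)|_S\le\rho/2$. Lemma \ref{lem:nec} and the inequalities of Gronwall and Cauchy--Schwarz give
\[
\frac\rho2\le\zeta(t_0+T)\le c_0\gamma e^{c_0\gamma T}\Big(T\!\int_{t_0}^{t_0+T}\!q_S(t,x^0)\,dt\Big)^{1/2}.
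\]
By homogeneity, \eqref{eq:hbpe} holds with $\mu$ independent of $t_0$ and $S$.
\end{proof}

\begin{remark}
Any law with $\|v-v^*\|\le V$ needs time at least $(|x(0)|-R)/V$ to reach $|x|\le R$. For such laws, the linear dependence on the initial error in item 2 is optimal, and \eqref{eq:ues} cannot hold for all initial errors with a single $M$. Uniformity in $t_0$ is claimed only on the ball of radius $R$, which can be chosen freely.
\end{remark}

In \cite{tang2020}, separation of neighbors is a hypothesis on the solution. Theorem \ref{thm:main} does not need it, and for $d\ge3$ it holds almost always.

\begin{corollary}
In Theorem \ref{thm:main}, let $d\ge3$ and $\sigma=\id$, and fix $t_0$. For almost every initial configuration, no two agents ever coincide, and $\inf_{t\ge t_0}\|p_{ij}(t)\|>0$ on every edge.
\end{corollary}
\begin{proof}
Choose $t_0=s_0<s_1<\dots$, tending to infinity, such that the schedule is constant on each $(s_k,s_{k+1})$, with vector $b_k$. If agents $i\ne j$ meet during $[s_k,s_{k+1}]$, then $x_{ij}(s_k)$ belongs to
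\[
\{-p^*_{ij}(t)+yb_k:\ t\in[s_k,s_{k+1}],\ y\in\mathbb R\}.
\]
This Lipschitz image of a planar set is null in $\mathbb R^d$. So $x(s_k)$ lies in a fixed null set.

Let $\Omega_k$ be the set of initial errors with no collision on $[t_0,s_k]$. Away from collisions the vector field is smooth in $x$. Hence $\Omega_k$ is open, and $x(t_0)\mapsto x(s_k)$ is a diffeomorphism from $\Omega_k$ onto its image. Thus $\Omega_k\setminus\Omega_{k+1}$ is null. Since $\Omega_0$ has full measure, so does $\bigcap_k\Omega_k$. The last claim follows from continuity, \eqref{eq:bounds} and $x_{ij}\to0$.
\end{proof}

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:main}, let $v^*$ be locally absolutely continuous. Let $F_i$ be the term added to $v_i^*$ in \eqref{eq:law}, with $\sigma=\id$ and the schedule constructed above. Consider the double integrators
\[
\dot p_i=v_i,\qquad\dot v_i=\dot v_i^*-k_d(v_i-v_i^*-F_i).
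\]
For all sufficiently large $k_d$, the set $\{x\in\mathcal T,\ v=v^*\}$ is uniformly locally exponentially stable, and every solution converges to it at rate $\lambda$.
\end{corollary}
\begin{proof}
Let $k_d\ge1$ and $y:=v-v^*$. Then $\dot x=y=F+w$ with $w:=-\dot y/k_d$. Moreover, $\|F\|\le\min\{V,c_2|x|\}$ and
\begin{equation}\label{eq:y}
\|y(t)\|\le e^{-k_d(t-s)}\|y(s)\|+\sup_{[s,t]}\|F\| .
\end{equation}
Put $\varphi:=|x|+\|y\|/\sqrt{k_d}$. By \eqref{eq:y} and Gronwall's inequality, $|x|\le e^{2c_2\Theta}\varphi(s)$ on $[s,s+2\Theta]$. By \eqref{eq:y} again, $\varphi$ is at most a constant times $\varphi(s)$ there. Also, the integrals of $w$ over subintervals and the quantity $\|y(s+2\Theta)\|/\sqrt{k_d}$ are at most $c_3\varphi(s)/\sqrt{k_d}$, with $c_3$ independent of $k_d$, $s$ and the solution.

Let a cycle start at $s$ with $0<\varphi(s)\le C^2R$. For large $k_d$, Lemma \ref{lem:exec} applies to its first frame with $\rho=\varphi(s)$, and to its second frame with $\rho=C\eta\varphi(s)$. It gives
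\[
\varphi(s+2\Theta)\le\big(C^2\eta+c_3/\sqrt{k_d}\big)\varphi(s)\le e^{-2\lambda\Theta}\varphi(s),
\]
which proves the local claim.

For an arbitrary solution, \eqref{eq:y} gives $\|y(t)\|\le2V$ and $|x(t)|\le(V+1)t$ for all large $t$. From then on, the integrals of $w$ are at most $4V/k_d$, which is at most $\eta R/2$ for large $k_d$. In view of the slack in \eqref{eq:slack}, Step 4 remains valid. A late sweep thus ends with $\varphi\le R+2V/\sqrt{k_d}\le C^2R$, and the local estimate takes over. None of the conditions on $k_d$ depends on the solution.
\end{proof}

\subsection{Stabilization without persistence}
\begin{thm}\label{thm:weak}
Under Assumptions \ref{ass:sensing}--\ref{ass:desired}, the following are equivalent.
\begin{enumerate}
\item The desired formation is HBE.
\item There is a schedule, possibly unbounded in time, such that under \eqref{eq:law} with $\sigma=\id$, and from every $t_0$, the set $\mathcal T$ is Lyapunov stable and every solution satisfies $|x(t)|\to0$.
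\item There is an admissible controller such that, for every $t_0$, all solutions with $|x(t_0)|$ small enough satisfy $|x(t)|\to0$.
\end{enumerate}
\end{thm}
\begin{proof}
Assume 1). By Lemmas \ref{lem:round} and \ref{lem:reset}, there are times $0=s_1<s_2<\dots$, tending to infinity, such that each $(s_k,s_{k+1})$ contains a reset. Let $C_k$ be its constant in Lemma \ref{lem:exec}, and put $\eta_k:=1/(2C_kC_{k+1})$. Recursively, execute this reset on disjoint slots short enough for tolerance $\eta_k$, with areas $(1+R_k)/\eta_k$, where
\[
R_k:=k+\int_0^{s_k}\kappa\|b\|\,dt .
\]
If $s_k\ge t_0$ and $k\ge|x(t_0)|$, then $|x(s_k)|\le R_k$. Lemma \ref{lem:exec} gives $|x(s_{k+1})|\le|x(s_k)|/(2C_{k+1})$, and then $|x|\le|x(s_k)|/2$ on $[s_{k+1},s_{k+2}]$. Hence $|x(t)|\to0$. If $|x(t_0)|\le1$, these estimates hold from the first $s_k\ge t_0$. Up to the corresponding $s_{k+1}$, Lemma \ref{lem:exec} bounds $|x|$ by a multiple of $|x(t_0)|$ that depends only on $t_0$. This proves 2), which implies 3).

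If 1) fails, there are a closed $S$, a time $t_0$ and a vector $x^0$ with $|x^0|_S>0$ and $q_S(\cdot,x^0)\equiv0$ on $[t_0,\infty)$. By scaling, $x^0$ can be arbitrarily small, with $|x^0|_S<r_-/3$. Start any admissible closed loop at $x(t_0)=x^0$. By Lemma \ref{lem:nec} and Gronwall's inequality, $\zeta=0$ as long as $|x|_S\le r_-/3$, and hence forever. So $|x(t)|\ge|x^0|_S$ for all $t\ge t_0$, and 3) fails.
\end{proof}

\section{Examples}
Consider six agents in the plane. The graph is the directed cycle $1\to2\to\dots\to6\to1$ with the extra edges $(1,3)$ and $(1,4)$. Let $p_1^*=0$, $p_i^*=[i\ \ 1]^\top$ for $i=2,\dots,5$, and $p_6^*(t)=[\cos t\ \ 3+\sin t]^\top$. The graph is neither undirected nor acyclic, so the results of \cite{tang2020,tang2021,bouazza2026} do not apply.

The only closed set is $\mathcal V$. Suppose that $q_{\mathcal V}(\cdot,x)$ vanishes over a period. The bearings $g^*_{56}$ and $g^*_{61}$ are not constant, so $x_5=x_6=x_1$. For $i=4,3,2$ in turn, the edges $(1,i)$ and $(i,i+1)$ are not parallel, so $x_i=x_1$. By periodicity, the formation is HBPE with $T=2\pi$, and Theorem \ref{thm:main} applies.

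Here the time dependence of the gains is essential for smooth memoryless laws. Take any $C^1$ law $v_i=v_i^*+f_i(t,(g_{ij})_{j\in\mathcal N_i})$ in which each $f_i$ vanishes at the desired bearings and $f_1$ does not depend on $t$. This includes the law of \cite{tang2020} with any gain. Consider the three-dimensional space of errors with $x_1=x_5=x_6=0$ and $x_2,x_3,x_4$ horizontal. On this space, the first variation $\pi^*_{ij}x_{ij}/\|p^*_{ij}\|$ of $g_{ij}$ vanishes for every edge with $i\ne1$. The first variation of $f_1$ is a constant linear map into $\mathbb R^2$, so it has a nonzero kernel. The linearized system thus has a constant solution outside $\mathcal T$. An estimate \eqref{eq:ues} would pass to the linearization by differentiating the flow, so no such law is exponentially stabilizing.

For the second example, replace $p_6^*$ with $[e^{-t}\cos t\ \ 3+e^{-t}\sin t]^\top$. The kernel argument above works on every half-line, so the formation is HBE. It is not HBPE, because $x=\lim_{t\to\infty}p^*(t)$ satisfies $|x|>0$ and $q_{\mathcal V}(t,x)\to0$. By Theorem \ref{thm:main}, no admissible controller with bounded gains makes it uniformly exponentially stable. By Theorem \ref{thm:weak}, growing gains still recover its shape and scale from every initial configuration.

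\section{Conclusion}
For known desired trajectories satisfying Assumption \ref{ass:desired}, we have characterized when bearing feedback over a fixed directed graph can stabilize a formation up to a translation. Hereditary BPE is the exact condition for uniform local exponential stabilization with bounded gains. It already yields global convergence at any rate, or in finite time, without memory or communication. Its non-uniform counterpart is the exact condition when the gains may grow. The schedules are explicit but conservative, and they do not guarantee a prescribed safety distance from arbitrary initial configurations. Designing small gains online, and enforcing such a distance, are left for future work.

\end{document}
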